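# Decentralized Intermittent Feedback Adaptive Control of Non-triangular Systems with a Worst-Case Coupling Margin of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how strong non-triangular interactions may be in a network of perturbed integrator chains controlled through event-triggered states and inputs. The interactions are affinely bounded by the subsystem state norms, the matched nonlinearities are known and continuous, and the unknown time-varying parameters are bounded. A decentralized adaptive scheme is constructed that ensures global uniform boundedness, convergence to a residual set and positive inter-event times under an explicit spectral condition on the unmatched coupling gains. It needs no Lipschitz condition and no limit on the size of the parameters or the matched couplings. A converse is then proved against all deterministic causal controllers, including centralized ones with continuous state information, when arbitrarily small offsets are allowed in the interactions. For networks of subsystems of order $n\ge2$, the worst-case tolerable spectral radius of the unmatched gains is shown to lie between $\frac12\delta^{-n}$ and $17\delta^{-n}$, where $\delta=e^{2G/\pi}=1.7916\ldots$ and $G$ is Catalan's constant. The proposed scheme attains the lower bound without knowing the gains.

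## I. Introduction

Interconnected plants are usually run by local controllers [2] whose sensors and actuators share a network of limited capacity. Event-triggered control [3] reduces the load on this network by transmitting a signal only after it has changed appreciably.

Adaptive backstepping with a triggered input is developed in [4]. Triggered measurements are harder to handle, since the virtual controls cease to be differentiable. Solutions are available for interconnected systems [5], for strict-feedback systems with output and input triggering [6], and for certain non-Lipschitz systems [7]. Input-triggered funnel control of unknown first-order systems is treated in [8].

For non-triangular uncertainties, which may depend on the whole state in every equation, continuous backstepping designs are given in [9], [10]. The closest work is that of Sun, Huang and Song [1], who allow triggered states, triggered inputs and time-varying parameters together. Their main result [1, Theorem 2] asserts global boundedness and the absence of Zeno behavior for globally Lipschitz nonlinearities. Its statement does not restrict the coupling gains. Its proof, however, needs an implicit inequality that also limits the parameter variation, and without some restriction the statement is false (Remark 1).

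This raises the question of how much coupling can be tolerated at all. Exponential dependence on the order is known for discrete-time Riccati solutions [11] and for simultaneous stabilization by static linear feedback [12]. Those results do not cover nonlinear or adaptive controllers for the present class, and to our knowledge the size of its margin has not been determined.

There are two difficulties. First, high gains enlarge the states that drive the unmatched uncertainties, so domination is of no use. Second, a converse must defeat every controller, although the interactions have no memory and are small whenever the state is small. We treat both with one family of polynomials and obtain the following results.

1. An explicit spectral condition on the unmatched gains suffices for decentralized event-triggered stabilization (Theorems 1 and 2). The Lipschitz assumption of [1] and its implicit limits on the matched terms are removed. With the coordinates of [1] in place of ours, Theorem 2 also covers every system that satisfies the gain inequality of [1].
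2. If the unmatched gains are too large, no deterministic causal controller can keep the state bounded (Theorem 3). The two conditions determine the worst-case margin for order $n$ within a factor of $34$, whatever $n$ and the network size (Corollary 1).

## II. Problem Formulation

Consider the $N$ subsystems of [1],

$$
\begin{aligned}
\dot x_{i,k}&=x_{i,k+1}+\sum_{j=1}^N f_{ij,k}(x_j,u_j,t),\qquad k=1,\dots,n_i-1,\\
\dot x_{i,n_i}&=u_i+\varphi_i^T(x_i)\theta_i(t)+\psi_i(x_i)+\sum_{j=1}^N f_{ij,n_i}(x_j,u_j,t),
\end{aligned}\tag{1}
$$

with orders $n_i\ge2$, states $x_i\in\mathbb R^{n_i}$, scalar inputs $u_i$ and outputs $y_i=x_{i,1}$. The terms $f_{ij,k}$ with $k<n_i$ are called *unmatched*. We write $x$ for the stacked state, $\|\cdot\|$ for the Euclidean norm, $\rho$ for the spectral radius and $\imath=\sqrt{-1}$.

The objective is to use only intermittent local information to achieve:

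- global uniform boundedness of all signals and convergence of $x$ to a residual set;
- a positive minimum inter-event time in every channel.

**Assumption 1.** Each $f_{ij,k}$ is continuous in $x_j$ and measurable in $t$, and for unknown constants $\hbar_{ij,k},\epsilon_{ij,k}\ge0$,

$$|f_{ij,k}(x_j,u_j,t)|\le\hbar_{ij,k}\|x_j\|+\epsilon_{ij,k}.\tag{2}$$

**Assumption 2.** Each $\theta_i$ is measurable and bounded. The bound is unknown.

**Assumption 3.** The known functions $\varphi_i$ and $\psi_i$ are continuous.

Let $G=\sum_{l\ge0}(-1)^l(2l+1)^{-2}$ and $\delta=e^{2G/\pi}$. Define

$$
\overline H_{ij}=\max_{k<n_i}\hbar_{ij,k},\quad
\underline H_{ij}=\min_{k<n_i}\hbar_{ij,k},\quad
\Lambda=\operatorname{diag}(\delta^{n_i}),\quad
\epsilon=\max_{i,\,k<n_i}\sum_j\epsilon_{ij,k}.\tag{3}
$$

**Remark 1.** Some restriction on the gains is unavoidable. For $N=1$, $n_1=2$ and $f_{11,1}=x_{1,1}-x_{1,2}$, inequality (2) holds, but $\dot x_{1,1}=x_{1,1}$ for every input. In [1] the restriction enters through the requirement $c_j^*>0$ in the proof, which implies

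$$
\underline c_j>\|S_j\|_F^2\Big(\sum_{i=1}^N\sum_{\tau=1}^{n_i}\sum_{l=1}^{\tau}\varpi_{ij,\tau,1}\hbar_{ij,l}^2+\tfrac12\beta_{\theta_j}L_{\varphi_j}^2\Big).\tag{4}
$$

Here $\underline c_j$ is the smallest backstepping gain, the $\varpi$'s are positive design parameters, and $S_j$ maps the backstepping errors to $x_j$. The constant $\beta_{\theta_j}$ is the radius of the parameter set, and $L_{\varphi_j}$ is the Lipschitz constant of $\varphi_j$.

The matrix $S_j$ has unit diagonal and an off-diagonal entry of modulus at least $\underline c_j$. Hence $\|S_j\|_F^2\ge2+\underline c_j^2$, and (4) cannot be enforced by raising the gains. In particular, it requires $\beta_{\theta_j}L_{\varphi_j}^2<1/\sqrt2$.

## III. Decentralized Virtual Control Design

In this section we choose one linear virtual control per subsystem. Its error is

$$z_i=\sum_{k=1}^{n_i}b_{i,k-1}x_{i,k},\qquad b_{i,n_i-1}=1.\tag{5}$$

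**Definition 1.** The errors (5) are *admissible* if there are $K,\lambda>0$ with the following property. Whenever $\varepsilon\ge0$ and a locally absolutely continuous function $x$ on $[t_0,T)$ satisfies, almost everywhere,

$$|\dot x_{i,k}-x_{i,k+1}|\le\sum_j\hbar_{ij,k}\|x_j\|+\varepsilon\qquad\text{for all } i \text{ and } k<n_i,\tag{6}$$

it also satisfies

$$\|x(t)\|\le K\Big(e^{-\lambda(t-t_0)}\|x(t_0)\|+\varepsilon+\sup_{[t_0,t]}\max_i|z_i|\Big).\tag{7}$$

For $n\ge1$, let

$$p_n(s)=\prod_{k=1}^{n-1}\big(s+e^{\imath\vartheta_k}\big)=\sum_{k=0}^{n-1}a_{n,k}s^k,\qquad\vartheta_k=\frac{k\pi}{n}-\frac\pi2.\tag{8}$$

This is the Butterworth-type spectral factor that arises in linear-quadratic control of an integrator chain [13]. Two lemmas give the properties that we need.

**Lemma 1.** The polynomial $p_n$ is real and Hurwitz, and

$$
|p_n(\imath\omega)|^2=\sum_{k=0}^{n-1}\omega^{2k},\qquad
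a_{n,k}=\prod_{l=1}^k\cot\frac{l\pi}{2n},\qquad
\delta^{n-1}\le p_n(1)\le\frac{\delta^n}{\sqrt2}.
$$

*Proof.* See Appendix A.

**Lemma 2.** For $1\le k<n$, let $g=g_{n,k}(s)\in\mathbb C^n$ solve

$$g_{l+1}=sg_l-\mathbf 1_{\{l=k\}}\quad(1\le l<n),\qquad\sum_{l=1}^na_{n,l-1}g_l=0.\tag{9}$$

Then $\|g_{n,k}(\imath\omega)\|\le2.64\,a_{n,k}$ for every real $\omega$.

*Proof.* See Appendix B.

We can now state the coupling condition.

**Theorem 1.** Choose $b_{i,k}=a_{n_i,k}$ in (5). These errors are admissible if

$$\rho(M)\le\frac38,\qquad\text{where } M_{ij}=\sum_{k=1}^{n_i-1}a_{n_i,k}\,\hbar_{ij,k}.\tag{10}$$

Condition (10) holds in particular if $\rho(\Lambda\overline H)\le\frac12$.

*Proof.* Take $t_0=0$. The proof has three steps.

**Step 1.** Put $\xi_i=(x_{i,1},\dots,x_{i,n_i-1})^T$ and $d_{i,k}=\dot x_{i,k}-x_{i,k+1}$. Eliminating $x_{i,n_i}$ by (5) gives

$$\dot\xi_i=A_i\xi_i+e_{n_i-1}z_i+\sum_{k<n_i}e_kd_{i,k},\qquad x_i=C_i\xi_i+e_{n_i}z_i.\tag{11}$$

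Here $e_k$ denotes a unit vector, $C_i$ is constant, and $A_i$ is the companion matrix of $p_{n_i}$. The transfer function from $d_{i,k}$ to $x_i$ is $g_{n_i,k}$. Define

$$Q_{ij}(\lambda)=\sum_{k<n_i}\hbar_{ij,k}\sup_\omega\|g_{n_i,k}(\imath\omega-\lambda)\|.$$

By Lemma 2, $Q(0)\le2.64M$ entrywise, so $\rho(Q(0))\le0.99$. By continuity, we can fix $\lambda>0$ such that $\rho(Q(\lambda))<1$ and every $A_i+\lambda I$ is Hurwitz.

**Step 2.** We use the exponential weighting of classical small-gain theory [14]. Let

$$\|v\|_t^2=\int_0^te^{-2\lambda(t-\tau)}\|v(\tau)\|^2d\tau,\qquad B(t)=e^{-\lambda t}\|x(0)\|+\varepsilon+\sup_{[0,t]}\max_i|z_i|.$$

Apply Plancherel's theorem and causality to (11), and then use (6). This gives

$$\|x_i\|_t\le\sum_jQ_{ij}(\lambda)\|x_j\|_t+K_1B(t),$$

where $K_1$ accounts for the free response, the response to $z_i$ and the offset. The matrix $(I-Q(\lambda))^{-1}$ is entrywise nonnegative. Hence $\|x_i\|_t\le K_2B(t)$, and (6) gives $\|d_{i,k}\|_t\le K_3B(t)$. These constants depend only on the orders and the unmatched gains.

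**Step 3.** By the Cauchy–Schwarz inequality,

$$\Big\|\int_0^te^{A_i(t-\tau)}e_kd_{i,k}(\tau)\,d\tau\Big\|\le\Big(\int_0^\infty\|e^{(A_i+\lambda I)\tau}\|^2d\tau\Big)^{1/2}\|d_{i,k}\|_t .$$

Variation of constants in (11) now yields (7). Finally, Lemma 1 gives $M\le\Lambda\overline H/\sqrt2$ entrywise, and $1/(2\sqrt2)<3/8$. ∎

**Remark 2.** The last backstepping errors $z_j=\tilde z_{j,n_j}$ of [1] have the form (5), and they are admissible whenever (4) holds. To see this, let $\tilde z_j=S_j^{-1}x_j$ and $U=\frac12\sum_j\sum_{k<n_j}\tilde z_{j,k}^2$. The first $n_j-1$ backstepping steps of [1] use only the bounds on the unmatched terms. Summing the resulting estimates gives

$$\dot U\le\sum_j\Big(-\underline c_j\sum_{k<n_j}\tilde z_{j,k}^2+\tilde z_{j,n_j-1}z_j+\mu_j\|\tilde z_j\|^2\Big)+C\varepsilon^2,$$

where $\mu_j$ is at most the right side of (4). Since $\mu_j<\underline c_j$, Young's inequality gives $\dot U\le-c'U+C'(\sum_jz_j^2+\varepsilon^2)$ with $c'>0$. This implies (7).

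## IV. Decentralized Event-triggered Adaptive Control

Given admissible errors, it remains to keep the scalars $z_i$ small using intermittent measurements. No triggered signal is differentiated in doing so.

### A. Event Triggering Mechanism

The sensors work as in [1]. Each has a threshold $\Delta x_{i,k}>0$, transmits at $t^i_{k,0}=0$, and then follows the rule

$$
\bar x_{i,k}(t)=x_{i,k}(t^i_{k,l})\ \text{ on }[t^i_{k,l},t^i_{k,l+1}),\qquad
t^i_{k,l+1}=\inf\{t>t^i_{k,l}:|x_{i,k}(t)-x_{i,k}(t^i_{k,l})|\ge\Delta x_{i,k}\}.\tag{12}
$$

The controller computes a signal $v_i$ and a gain $\hat\kappa_i$, both defined below. The actuator holds $u_i(t)=v_i(t^i_{u,l})$ on $[t^i_{u,l},t^i_{u,l+1})$. Here $t^i_{u,0}=0$, and $t^i_{u,l+1}$ is the first time $t>t^i_{u,l}$ at which

$$
|\bar x_{i,k}(t)-\bar x_{i,k}(t^i_{u,l})|\ge2\Delta x_{i,k}\ \text{ for some }k,\qquad\text{or}\qquad\hat\kappa_i(t)\ge2\hat\kappa_i(t^i_{u,l}).\tag{13}
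$$

When events coincide, the sensors are updated first.

**Remark 3.** In [1] the actuator is triggered by $|v_i-u_i|$. The signal $v_i$ jumps at sensor events, and different sensors can fire arbitrarily close together, so that rule does not by itself separate the actuator updates. The first condition in (13) waits for two transmissions of the same sensor.

### B. Controller Design

Let

$$\bar z_i=\sum_kb_{i,k-1}\bar x_{i,k},\qquad r_i=2\sum_k|b_{i,k-1}|\,\Delta x_{i,k}.$$

Choose a continuous function $\Omega_i$ such that

$$\Omega_i(\chi)\ge1+\|\varphi_i(x_i)\|+|\psi_i(x_i)|\quad\text{whenever }|x_{i,k}-\chi_k|\le2\Delta x_{i,k}\text{ for all }k.\tag{14}$$

The maximum of the right side over this box is one such function. The control law and the adaptive law are

$$v_i=-\hat\kappa_i\,\Omega_i(\bar x_i)\,(1+|\bar z_i|)\,\bar z_i,\tag{15}$$

$$\dot{\hat\kappa}_i=\Gamma_i\max\{|\bar z_i|-3r_i,\,0\},\qquad\hat\kappa_i(0)>0,\quad\Gamma_i>0.\tag{16}$$

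The dead zone in (16) is borrowed from $\lambda$-tracking [15]. Write $\check x_i,\check z_i,\check\kappa_i$ for the values of $\bar x_i,\bar z_i,\hat\kappa_i$ at the latest actuator event.

**Lemma 3.** At all times,

$$|x_{i,k}-\check x_{i,k}|\le2\Delta x_{i,k},\qquad|z_i-\bar z_i|\le\frac{r_i}2,\qquad|z_i-\check z_i|\le r_i,\qquad\check\kappa_i\ge\frac{\hat\kappa_i}2.$$

*Proof.* Each transmission changes $\bar x_{i,k}$ by exactly $\pm\Delta x_{i,k}$. Hence (13) gives $|\bar x_{i,k}-\check x_{i,k}|\le\Delta x_{i,k}$ and the last bound. Rule (12) gives $|x_{i,k}-\bar x_{i,k}|\le\Delta x_{i,k}$. The first three bounds follow. ∎

The main stabilization result is the following.

**Theorem 2.** Consider (1) under Assumptions 1–3, and suppose that the errors (5) are admissible. This is so for $b_{i,k}=a_{n_i,k}$ under (10), and for the coordinates of [1] under (4). For any positive thresholds, every maximal solution of the closed loop with (12)–(16) exists on $[0,\infty)$, and:

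i) all closed-loop signals are globally uniformly bounded;

ii) $\limsup_{t\to\infty}|z_i|\le4r_i$ for each $i$, and

$$\limsup_{t\to\infty}\|x(t)\|\le K\big(\epsilon+4\max_ir_i\big),\tag{17}$$

where $K$ depends only on the coefficients in (5) and the unmatched gains;

iii) the inter-event times of every sensor and actuator have a positive lower bound.

The bounds in i) and iii) are uniform over bounded sets of initial states and over all uncertainties with given bounds in Assumptions 1 and 2.

*Proof.* Carathéodory solutions exist locally between events. Let $[0,T)$ be the maximal interval, where $T$ might be an escape time or an accumulation point of events.

By (1), (2), (14) and Lemma 3, we have $\dot z_i=u_i+F_i$ with

$$|F_i|\le c\,\Omega_i(\check x_i)(1+\|x\|).$$

The constant $c$ depends on the coefficients in (5) and the bounds in Assumptions 1 and 2.

If $|z_i|\ge2r_i$, then $\check z_i$ has the sign of $z_i$ and $|\check z_i|\ge|z_i|/2$. Hence, almost everywhere on $\{|z_i|\ge2r_i\}$,

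$$\frac{d}{dt}|z_i|\le-\Omega_i(\check x_i)\Big[\frac{\hat\kappa_i}{8}z_i^2-c(1+\|x\|)\Big].\tag{18}$$

**Step 1 (states).** For $Z>0$, put $X=K(\|x(0)\|+\epsilon+Z)$. Since $X$ is affine in $Z$, we can choose $Z>\max_i\{|z_i(0)|,2r_i\}$ so large that

$$\hat\kappa_i(0)Z^2/8>c(1+X)\qquad\text{for all }i.$$

Suppose that some $|z_i|$ reaches $Z$, and let $t_1$ be the first such time. By (7), $\|x\|\le X$ on $[0,t_1]$. The gain $\hat\kappa_i$ is nondecreasing, so (18) shows that $|z_i|$ decreases on a left neighborhood of $t_1$. This is a contradiction. Thus $|z_i|<Z$ and $\|x\|\le X$ on $[0,T)$, and consequently $\dot{\hat\kappa}_i\le\Gamma_iZ$.

**Step 2 (gains).** Let

$$\kappa_i^*=\max\big\{\hat\kappa_i(0),\ 2(1+c(1+X))/r_i^2\big\}.$$

Suppose that $\hat\kappa_i$ reaches $\kappa_i^*$ at a time $t_2$. From then on, (18) gives $\frac d{dt}|z_i|\le-1$ whenever $|z_i|\ge2r_i$. Therefore $|z_i|\le2r_i$ and $|\bar z_i|<3r_i$ for $t\ge t_2+Z$, and the adaptation stops. In every case $\hat\kappa_i\le\kappa_i^*+\Gamma_iZ^2$. It follows that $v_i$ and $u_i$ are bounded, and that $\|\dot x\|\le X'$ for a constant $X'$.

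**Step 3 (inter-event times).** Consecutive events of sensor $(i,k)$ are at least $\Delta x_{i,k}/X'$ apart. An actuator event requires either two transmissions of one sensor since the preceding update, or an increase of $\hat\kappa_i$ by at least $\hat\kappa_i(0)$. Hence

$$t^i_{u,l+1}-t^i_{u,l}\ge\min\Big\{\min_k\frac{\Delta x_{i,k}}{X'},\ \frac{\hat\kappa_i(0)}{\Gamma_iZ}\Big\}.$$

Neither escape nor accumulation can occur, so $T=\infty$. All the constants above have the stated uniformity. This proves i) and iii).

**Step 4 (residual set).** By Lemma 3,

$$\max\{|z_i|-4r_i,0\}\le\dot{\hat\kappa}_i/\Gamma_i .$$

The left side is thus integrable. It is also Lipschitz, so it tends to zero by Barbalat's lemma. In (7), let $t\to\infty$ and then $t_0\to\infty$. This gives (17). ∎

**Remark 4.** With $b_{i,k}=a_{n_i,k}$, the controller uses no information on the couplings or on $\theta_i$. The bound (17) is independent of $\theta_i$, $\varphi_i$, $\psi_i$ and the matched couplings. When $\epsilon=0$, it can be made arbitrarily small through the thresholds.

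## V. Limit on the Tolerable Coupling

We now show that the factor $\delta^{n_i}$ is forced by the plant. A *causal controller* is any deterministic rule that determines $u(t)$ from the restriction of $x$ to $[0,t]$. It may be centralized, dynamic, time-varying or discontinuous, and it may depend on the gains $\hbar_{ij,k}$.

For a bounded measurable function $v$, let $\langle v\rangle$ be the limit of $\frac1T\int_0^Tv\,dt$ along a fixed free ultrafilter on $T=1,2,\dots$. This average is linear and positive. It vanishes on functions that tend to zero and on derivatives of bounded Lipschitz functions.

**Lemma 4.** Let $q\ge1$, and let $w_1\in C^q[0,\infty)$ be bounded together with its first $q$ derivatives. Put $w=(w_1,\dot w_1,\dots,w_1^{(q-1)})^T$ and $\zeta=p_q(d/dt)w_1$. Then

$$\langle\zeta^2\rangle=\langle\|w\|^2\rangle,\qquad\langle|\zeta|\rangle\le\sqrt{3\pi q/2}\;\langle\|w-\dot w\|\rangle.$$

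*Proof.* See Appendix C.

**Theorem 3.** Let $\bar n=\max_in_i$, and let $\nu\ge1$ bound the number of nonzero entries in each row of $\underline H$. Suppose that

$$\rho(\Lambda\underline H)\ge\min\{17\sqrt\nu,\ 50\sqrt{\bar n}\}.\tag{19}$$

Then, for every causal controller, every initial state and every $\varepsilon>0$, there are interactions satisfying Assumption 1 with $\epsilon_{ij,k}\le\varepsilon$ for which a maximal closed-loop solution is unbounded or fails to exist for all time.

*Proof.* The proof has four steps.

**Step 1 (the interactions).** Take $f_{ij,n_i}=0$ and

$$f_{ij,k}=\sigma_i(t)\big(\underline H_{ij}\|x_j\|+\varepsilon\mathbf 1_{\{i=j\}}\big),\qquad k<n_i,\tag{20}$$

with $\sigma_i(t)\in\{-1,1\}$. Then $\dot x_{i,k}=x_{i,k+1}+\sigma_iD_i$ for $k<n_i$, where

$$D_i=\varepsilon+\sum_j\underline H_{ij}\|x_j\|.$$

If $n_i=2$, put $\sigma_i\equiv1$. Otherwise put

$$\eta_i=\sum_{k=1}^{n_i-2}a_{n_i-2,k-1}\,x_{i,k},\qquad\sigma_i(t)=\operatorname{sgn}\eta_i(\sqrt l)\quad\text{for }t\in[\sqrt l,\sqrt{l+1}),\ l=0,1,\dots,$$

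with $\operatorname{sgn}0=1$. By causality, the signs and the solution can be constructed one interval at a time. The resulting $\sigma_i$ are piecewise constant functions of time, so (20) satisfies Assumption 1. If the construction stops in finite time, we are done.

Assume, for a contradiction, that $x$ exists and is bounded on $[0,\infty)$. Define

$$\dot m_i=-m_i+\|x_i\|,\quad m_i(0)=0,\qquad E_i=\varepsilon+\sum_j\underline H_{ij}m_j .$$

Then $\dot E_i=-E_i+D_i$. Averaging the derivatives of $m_i^2$ and $E_i^2$ gives

$$\langle m_i\|x_i\|\rangle=\langle m_i^2\rangle,\qquad\langle E_iD_i\rangle=\langle E_i^2\rangle.$$

We shall prove that, for every $i$,

$$\delta^{n_i}\langle E_i^2\rangle^{1/2}\le17\langle m_i^2\rangle^{1/2},\qquad\delta^{n_i}\langle D_i\rangle\le50\sqrt{n_i}\,\langle\|x_i\|\rangle.\tag{21}$$

The index $i$ is omitted in Steps 2 and 3.

**Step 2 (order $n\ge3$).** Let $q=n-2$ and $w_k=x_{k+1}-x_k$ for $1\le k<n$. The disturbance cancels in these differences, so $\dot w_k=w_{k+1}$ for $k\le q$. Thus Lemma 4 applies to $w_1$, and

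$$\|w\|\le2\|x\|,\qquad\|\dot w\|\le2\|x\|.$$

Since $\dot x_k=x_k+w_k+\sigma D$ for $k\le q$, we have

$$\dot\eta=\eta+\zeta+p_q(1)\,\sigma D.\tag{22}$$

Put $W=\sigma\eta$. At each instant $\sqrt l$, the function $W$ is reset to $|\eta|$, so it never jumps downward. The derivative $\dot\eta$ is bounded and $\sqrt{l+1}-\sqrt l\to0$. Therefore $\liminf_{t\to\infty}W\ge0$.

Let $\chi=1$ or $\chi=E$. In both cases $\chi$ and $\dot\chi+\chi$ are bounded and nonnegative. Between resets, (22) gives

$$\frac d{dt}(\chi W)=(\dot\chi+\chi)W+\chi\sigma\zeta+p_q(1)\chi D.$$

The product $\chi W$ is bounded and has no downward jumps. Averaging, and using $p_q(1)\ge\delta^{n-3}$, we obtain

$$\delta^{n-3}\langle\chi D\rangle\le\langle\chi|\zeta|\rangle.\tag{23}$$

For $\chi=1$, Lemma 4 yields

$$\delta^n\langle D\rangle\le4\delta^3\sqrt{3\pi q/2}\,\langle\|x\|\rangle .$$

As $\delta^3<5.752$, we have $4\delta^3\sqrt{3\pi/2}<50$. This is the second estimate in (21).

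For $\chi=E$, note that $\frac d{dt}\|w\|+\|w\|\le4\|x\|$ almost everywhere. Hence $\|w(t)\|\le4m(t)+e^{-t}\|w(0)\|$. Combining this with $\|w\|\le2\|x\|$ and Lemma 4 gives

$$\langle\zeta^2\rangle=\langle\|w\|^2\rangle\le8\langle m\|x\|\rangle=8\langle m^2\rangle.$$

Now (23) and the Cauchy–Schwarz inequality give

$$\delta^n\langle E^2\rangle^{1/2}\le\sqrt8\,\delta^3\langle m^2\rangle^{1/2}.$$

Since $\sqrt8\,\delta^3<17$, the first estimate in (21) follows.

**Step 3 (order $n=2$).** Here $D=\dot x_1-x_2$, so $\langle D\rangle\le\langle\|x\|\rangle$. This gives the second estimate in (21).

Let $J(t)=\int_0^\infty e^{-\tau}E(t+\tau)\,d\tau$, so that $\dot J=J-E$. Since $E(t+\tau)\ge e^{-\tau}E(t)$, we have $E\le2J$ and hence $|\dot J|\le J$. Integration by parts gives $\langle JD\rangle=\langle E^2\rangle$ and $\langle J\|x\|\rangle=\langle Em\rangle$. Therefore

$$\langle E^2\rangle=-\langle\dot Jx_1+Jx_2\rangle\le\sqrt2\,\langle J\|x\|\rangle=\sqrt2\,\langle Em\rangle.$$

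The Cauchy–Schwarz inequality and $\sqrt2\,\delta^2<17$ give the first estimate in (21).

**Step 4 (the network).** Put $Y_i=\langle m_i^2\rangle^{1/2}$. All terms of $E_i$ are nonnegative, so (21) implies

$$17^2Y_i^2\ge\delta^{2n_i}\Big(\varepsilon^2+\sum_j\underline H_{ij}^2Y_j^2\Big)>\frac1\nu\,(\Lambda\underline HY)_i^2.$$

Thus $Y>0$ and $\Lambda\underline HY<17\sqrt\nu\,Y$ componentwise. It follows that $\rho(\Lambda\underline H)<17\sqrt\nu$.

Likewise, by the second estimate in (21), the vector $Y_i'=\langle\|x_i\|\rangle$ is positive and satisfies $\Lambda\underline HY'<50\sqrt{\bar n}\,Y'$. Hence $\rho(\Lambda\underline H)<50\sqrt{\bar n}$. The two bounds together contradict (19). ∎

Call an array of gains *tolerable* if some causal controller keeps the state globally defined and bounded, from every initial state, for all uncertainties allowed by Assumptions 1–3 with these gains. Let $h_n^*$ be the supremum of all $h$ such that every array with arbitrary $N$, orders $n_i\equiv n$ and $\rho(\overline H)\le h$ is tolerable.

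**Corollary 1.** For every $n\ge2$,

$$\tfrac12\,e^{-2Gn/\pi}\le h_n^*\le17\,e^{-2Gn/\pi}.$$

The lower bound is achieved by the scheme (12)–(16) with $b_{i,k}=a_{n,k}$.

*Proof.* Theorems 1 and 2 give the lower bound. For the upper bound, apply Theorem 3 with $N=\nu=1$ and all unmatched gains equal. ∎

**Remark 5.** For a particular network with $\overline H=\underline H$, Theorems 1–3 locate the largest tolerable multiple of the gains within the factor $\min\{34\sqrt\nu,100\sqrt{\bar n}\}$. No such claim is made when $\hbar_{ij,k}$ varies strongly with $k$, and the numerical constants are not claimed to be best possible. The number $\delta$ is also Boyd's constant for factors of polynomials [16].

**Remark 6.** The proof of (21) does not use (19). It shows that, for any gains and any causal controller that keeps the state bounded, the interactions (20) force $\limsup_{t\to\infty}\|x_i\|\ge\delta^{n_i}\varepsilon/17$. A term proportional to $\epsilon$ is therefore unavoidable in (17).

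## VI. Verification on an Example

We check the hypotheses analytically for the example of [1]. It has two second-order subsystems with $\psi_i=0$, zero offsets and

$$\varphi_i=0.2(x_{i,1}^2+x_{i,2})+3\cos(x_{i,1}x_{i,2}),\qquad M=\begin{pmatrix}0.1&0.15\\0.15&0.1\end{pmatrix}.$$

The function $\varphi_i$ is not globally Lipschitz and does not vanish at the origin, so the example lies outside the hypotheses of [1]. Since $\rho(M)=0.25<3/8$, Theorem 2 applies with $z_i=x_{i,1}+x_{i,2}$ and

$$\Omega_i(\chi)=4+0.2\big[(|\chi_1|+2\Delta x_{i,1})^2+|\chi_2|+2\Delta x_{i,2}\big].$$

The residual bound is proportional to the thresholds. It is unchanged if $\theta_i$ and the matched couplings are multiplied by arbitrary constants.

For higher orders, Corollary 1 gives

$$1.4\times10^{-3}<h_{10}^*<5\times10^{-2},\qquad 4\times10^{-6}<h_{20}^*<1.5\times10^{-4}.$$

## VII. Conclusion

A decentralized adaptive scheme with intermittent states and inputs has been developed under an explicit spectral condition on the unmatched couplings, without Lipschitz conditions or size limits on the matched terms. For subsystems of order $n$, its margin is within a factor of $34$ of the worst-case margin of all deterministic causal controllers, which has order $e^{-2Gn/\pi}$. It remains open whether the factor in Remark 5 can be made absolute, and whether the individual weights in (10) are sharp.

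## Appendix A

**Proof of Lemma 1.** We have $\vartheta_{n-k}=-\vartheta_k$ and $\cos\vartheta_k>0$ for $1\le k<n$. Hence $p_n$ is real and Hurwitz, and $a_{n,0}=1$. Moreover,

$$p_n(\imath\omega)\,p_n(-\imath\omega)=\prod_{k=1}^{n-1}\big(\omega^2-e^{2\pi\imath k/n}\big)=\sum_{k=0}^{n-1}\omega^{2k}.$$

Let $\varrho=e^{\imath\pi/n}$. Replacing $s$ by $\varrho s$ shifts the index in (8) by one, which gives

$$(\varrho s+\imath)\,p_n(\varrho s)=(\imath-s)\,p_n(s).$$

Comparing the coefficients of $s^k$ yields

$$\frac{a_{n,k}}{a_{n,k-1}}=\frac{1+\varrho^k}{\imath(1-\varrho^k)}=\cot\frac{k\pi}{2n}.$$

Finally, $\ln p_n(1)=\sum_{k=1}^{n-1}L(\vartheta_k)$, where

$$L(\vartheta)=\ln\big(2\cos(\vartheta/2)\big)=\sum_{l\ge1}\frac{(-1)^{l+1}\cos l\vartheta}{l}.$$

On $[-\pi/2,\pi/2]$ the function $L$ is even and concave, has integral $2G$, and equals $\ln\sqrt2$ at the endpoints. The trapezoidal rule underestimates the integral of a concave function. Thus $\ln p_n(1)+\ln\sqrt2\le2Gn/\pi$.

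The midpoint rule overestimates the integral. Hence, for $n\ge2$, $\ln p_n(1)$ is at least $n-1$ times the mean of $L$ over $|\vartheta|\le\frac\pi2-\frac\pi{2n}$. This mean is at least $2G/\pi$, because $L$ decreases in $|\vartheta|$. The case $n=1$ is immediate. ∎

## Appendix B

**Proof of Lemma 2.** Write $a_l=a_{n,l}$, $a=(a_0,\dots,a_{n-1})^T$, $s=\imath\omega$ and $V=(1,s,\dots,s^{n-1})^T$. By Lemma 1, $\|V\|=|p_n(s)|$.

If $g^0$ is any solution of the recursion in (9), then $g=g^0-V\,a^Tg^0/p_n(s)$. Therefore

$$\|g\|\le\|g^0\|+|a^Tg^0|.$$

The ratios $\tau_l=a_{l-1}/a_l=\tan(l\pi/2n)$ increase with $l$. We choose $g^0$ according to the frequency.

- If $|\omega|\le\tau_k$, let $I=\{k,\dots,n-1\}$ and $g^0_{l+1}=-s^{l-k}$ for $l\in I$.
- If $|\omega|>\tau_k$, let $I=\{0,\dots,k-1\}$ and $g^0_{l+1}=s^{l-k}$ for $l\in I$.

The remaining entries are zero. Both choices solve the recursion.

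In either case, the numbers $a_l|\omega|^{l-k}$, $l\in I$, are at most $a_k$ and do not increase as $l$ moves away from $k$. Successive terms of $a^Tg^0$ turn by a right angle. Its real and imaginary parts are thus alternating sums, each of modulus at most $a_k$. Hence

$$|a^Tg^0|\le\sqrt2\,a_k,\qquad\|g^0\|^2\le a_k^2\sum_{l\in I}a_l^{-2}.$$

The sequence $a_l$ is log-concave, with $a_0=a_{n-1}=1$. For $1\le l\le n-2$ we have

$$a_l\ge a_1=a_{n-2}=\cot(\pi/2n)\ge n/2.$$

The set $I$ contains only one of the indices $0$ and $n-1$, so

$$\sum_{l\in I}a_l^{-2}\le1+\frac{4(n-2)}{n^2}\le\frac32.$$

The claim follows from $\sqrt2+\sqrt{3/2}<2.64$. ∎

## Appendix C

**Proof of Lemma 4.** The equality is an instance of the calculus of quadratic differential forms [17]. For $k,l<q$, repeated integration by parts shows that $\langle w_1^{(k)}w_1^{(l)}\rangle$ vanishes when $k+l$ is odd. When $k+l=2j$, it equals $(-1)^{(k-l)/2}\langle(w_1^{(j)})^2\rangle$. The coefficient of $\langle(w_1^{(j)})^2\rangle$ in $\langle\zeta^2\rangle$ is therefore the coefficient of $\omega^{2j}$ in $|p_q(\imath\omega)|^2$, which is $1$.

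For the inequality, let $V(s)=(1,s,\dots,s^{q-1})^T$. Let $R$ be the exponentially decaying kernel with Laplace transform

$$\hat R(s)=\frac{V(s)}{(s+1)\,p_q(s)}.$$

Since $V(-s)^TV(s)=p_q(-s)p_q(s)$, we have $\hat R(-s)^T(1-s)V(s)=p_q(s)$. Thus, for $t>0$,

$$\zeta(t)=\int_0^\infty R(\tau)^T(w-\dot w)(t+\tau)\,d\tau .$$

For compactly supported $w_1$ this follows by Fourier transformation. The general case follows by using cutoffs with uniformly bounded derivatives, since $R$ is integrable.

Time averages of bounded functions are asymptotically invariant under shifts. Dominated convergence therefore gives

$$\langle|\zeta|\rangle\le\|R\|_{L_1}\langle\|w-\dot w\|\rangle.$$

It remains to bound $\|R\|_{L_1}$. On the imaginary axis, $\|V\|=|p_q|$ and $\|V'\|\le(q-1)\|V\|$. Hence $\|R\|_{L_2}^2=\frac12$, and, with the angles $\vartheta_k$ of $p_q$,

$$\|\hat R'(s)\|\le\frac q{|s+1|}+\sum_{k=1}^{q-1}\frac1{|s+e^{\imath\vartheta_k}|}.$$

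By Plancherel's theorem and the bound $\sin(k\pi/q)\ge2\min\{k,q-k\}/q$,

$$\|\tau R\|_{L_2}\le\frac q{\sqrt2}+\sum_{k=1}^{q-1}\frac1{\sqrt{2\sin(k\pi/q)}}\le\frac q{\sqrt2}+\sum_{1\le k\le q/2}\sqrt{\frac qk}\le\frac{3q}{\sqrt2}.$$

Finally, as in Carlson's inequality [18], the Cauchy–Schwarz inequality gives

$$\|R\|_{L_1}^2\le\int_0^\infty\frac{d\tau}{9q^2+\tau^2}\int_0^\infty(9q^2+\tau^2)\|R(\tau)\|^2d\tau\le\frac{\pi}{6q}\cdot9q^2=\frac{3\pi q}2.\qquad∎$$
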